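\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\N{\mathcal{N}}
\def\bw{\mathbf{w}}
\def\bu{\mathbf{u}}
\def\bg{\mathbf{g}}
\def\bp{\mathbf{p}}
\def\aw{\bar{\mathbf{w}}}
\def\au{\bar{\mathbf{u}}}
\def\OPT{\mathcal{E}_{\mathrm{opt}}}
\def\EXC{\mathcal{E}_{\mathrm{exc}}}
\def\GEN{\mathcal{E}_{\mathrm{gen}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conditional Stability and the Sharp Optimization Error of\\
Stochastic Gradient Descent for Pairwise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic gradient descent (SGD) algorithm for pairwise learning that pairs each new example with all earlier ones. Shen, Yang, Ying and Yuan bounded its stability and deduced lower bounds on its optimization error. In the strongly convex case their bounds have a negative offset, whose removal they left open. We determine the worst-case error of the averaged iterate up to constant factors, with no assumption on the dimension or on the complexity of the loss class. For $L$-Lipschitz, $\gamma$-strongly convex losses with condition number $\kappa$, step sizes $2/(\gamma t)$ and a large sample, the error after $T$ steps is of order
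$\frac{L^2}{\gamma T}[\ln T+\min\{T^{1/4},\kappa^{1/4},(\kappa^2/T)^{1/3}\}]$.
For convex $\beta$-smooth losses there is a sharp transition at step size $\alpha=2/\beta$, above which a term $\alpha L^2\min\{n,T\}^{5/4}/T$ appears for a sample of size $n$. Above the transition, the generalization error of one pass is of order $\alpha L^2n^{1/4}$ for a range of step sizes around $n^{-1/2}$, where uniform stability gives $\alpha L^2n^{1/2}$. Without smoothness, the best excess risk of one pass with polynomial step sizes is of order $n^{-3/8}$.
\end{abstract}

\section{Introduction}

Ranking, AUC maximization and metric learning measure a model $\bw$ by a loss $\ell(\bw,z,z')$ on two examples. The classical SGD algorithm for such problems \cite{Wang,Kar} draws one example per step and averages the gradients of the pairs it forms with all earlier examples. The current iterate depends on those earlier examples, so this direction is a biased estimate of the gradient, and the usual convergence proof for SGD does not apply.

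Shen, Yang, Ying and Yuan \cite{Shen} proved that, for convex, $L$-Lipschitz and $\beta$-smooth losses and step sizes $\alpha_t\le 2/\beta$, the algorithm is uniformly stable with parameter $\frac{4L^2}{n}\sum_{t<T}\alpha_t$. From a trade-off between stability and optimization they deduced that the averaged iterate has worst-case optimization error $\Omega(T^{a-1})$ for step sizes $c/T^a$ or $c/t^a$. For strongly convex losses their lower bounds contain an offset which makes them negative for large $T$, and they asked how to remove it. The known upper bounds need a further restriction on the losses, such as small Rademacher complexity. To our knowledge, the true error over the class of losses in their stability theorems has remained unknown.

\vspace{2mm}
\noindent{\bf Main Contribution.}
We prove matching upper and lower bounds over that class. In this summary the Lipschitz constant is one, and so is the diameter of the domain in the convex case.
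\begin{enumerate}[label=(\roman*)]
\item \emph{Convex losses} (Theorems \ref{thm:const} and \ref{thm:decay}). For a constant step size $\alpha$ and $m=\min\{n,T\}$, the optimization error is of the following order, capped at one:
\[
\frac1{\alpha T}+\frac1n+\alpha\quad\text{if }\alpha\le\frac2\beta,
\qquad\qquad
\frac1{\alpha T}+\frac1n+\alpha+\frac{\alpha m^{5/4}}{T}\quad\text{if }\frac{2+\varepsilon}\beta\le\alpha\le m^{-3/8}.
\]
So the condition $\alpha\le2/\beta$, which \cite{Shen} imposed for stability, is the exact threshold for convergence at the rate of pointwise SGD.
\item \emph{Strongly convex losses} (Theorem \ref{thm:sc}). We remove the offset for both step-size schedules of \cite{Shen}, and find the exact order for large $n$. For $\alpha_t=2/(\gamma t)$ and fixed $\kappa$ it is the expected $\ln T/T$. Uniformly in $\kappa$ it is only $T^{-3/4}$.
\item \emph{Generalization} (Theorem \ref{thm:gen}). Above the threshold, the generalization error of one pass is of order $\alpha n^{1/4}$ for $n^{-5/8}\le\alpha\le n^{-3/8}$. At the usual step size $n^{-1/2}$ this is $n^{-1/4}$, whereas the uniform stability bound is of constant order.
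\end{enumerate}
The upper bounds come from a quantity that we call conditional stability, which is the variance of an iterate given an initial part of the stream. Overfitting to earlier examples lowers this variance, and a step can raise it by at most $\alpha_t^2L^2$. This limits the total amount of overfitting. The lower bounds use smooth losses that are symmetric in the two examples.

\vspace{2mm}
\noindent{\bf Related Work.}
Stability of pointwise SGD was established in \cite{Hardt}, and its tightness was studied in \cite{Zhang}. The trade-off with optimization error is due to \cite{Chen}. Bassily et al.\ \cite{Bassily} showed that non-smooth losses add a term of order $\alpha\sqrt T$ to the stability. Yang et al.\ \cite{YangA} proved a bound of this type for the present algorithm.

Convergence of the present algorithm was proved with covering numbers in \cite{Wang} and with Rademacher averages in \cite{Kar}. The latter gives the rates $\tilde O(T^{-1/2})$ and $\tilde O(T^{-1})$ for losses built on linear predictors. Neither method gives a dimension-free bound for general convex losses, for which uniform convergence fails \cite{SSSS,Feldman}. Later work \cite{Lei,YangB} analyzes algorithms that use one pair per step. In particular, pairing with the previous example alone gives the rate $T^{-1/2}$ for all convex Lipschitz losses \cite{YangB}. Our results show that using the whole history can be polynomially worse.

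The closest techniques come from full-batch gradient descent. Amir, Koren and Livni \cite{AKL} showed that its excess risk can be of order $\alpha\sqrt T$. Amir, Livni and Srebro \cite{ALS} showed that its trajectory stays near a deterministic one, and Lemma \ref{lem:cond}(c) below is a conditional version of that idea. Our hard instance uses two known devices: directions that the observed examples do not penalize \cite{SSSS,Feldman}, and storing the sample in the iterate \cite{SSK,Livni}.

\vspace{2mm}
\noindent{\bf Organization of this paper.}
Section \ref{sec:pre} fixes the setting and Section \ref{sec:stab} develops the stability estimates. Section \ref{sec:opt} contains the main theorems. Section \ref{sec:ex} gives examples and Section \ref{sec:con} lists open questions. The hard instances are constructed in the appendices.

\section{Preliminaries}\label{sec:pre}

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from a distribution $\D$. The population and empirical risks are
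\[
R(\bw)=\E_{z,z'\sim\D}\,\ell(\bw,z,z'),\qquad
R_S(\bw)=\frac1{n(n-1)}\sum_{i\ne j}\ell(\bw,z_i,z_j).
\]
For symmetric losses, $R_S$ equals the average over $i<j$ used in \cite{Shen}.

Fix $L,D>0$ and $0\le\gamma\le\beta\le\infty$ with $\beta>0$. A problem is \emph{admissible} if it satisfies the following conditions.
\begin{itemize}
\item The domain $\Omega\subset\R^d$ is closed and convex, contains $0$ and has diameter at most $D$. The dimension $d$ is arbitrary.
\item Each $\ell(\cdot,z,z')$ is $\gamma$-strongly convex and $\beta$-smooth on $\R^d$, and its subgradients at points of $\Omega$ have norm at most $L$.
\end{itemize}
The value $\gamma=0$ means convex. The value $\beta=\infty$ means that smoothness is not assumed, and $\nabla\ell$ is then a fixed measurable choice of subgradient. We take all risks to be finite. For finite $\beta$ these are the hypotheses of the convex and strongly convex stability theorems of \cite{Shen}. They imply the hypothesis of \cite[Section 4.2]{Shen} with the constant $b$ there equal to $L$.

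\subsection{The Algorithm}
Write $Z_t=z_{\xi_t}$. Projected SGD starts at $\bw_1=0$ and sets
\begin{equation}\label{eq:sgd}
\bw_{t+1}=\Pi_\Omega(\bw_t-\alpha_t\bg_t),\qquad
\bg_t=\frac1t\sum_{j=1}^t\nabla\ell(\bw_t,Z_{t+1},Z_j).
\end{equation}
Its output is $\aw_T=\frac1T\sum_{t=1}^T\bw_t$. Under the \emph{selection rule} the indices $\xi_t$ are independent and uniform on $\{1,\dots,n\}$. Under the \emph{permutation rule} they follow a random permutation in each epoch. \emph{One pass} means the permutation rule with $T=n$.

As in \cite{Shen}, the step sizes are $\alpha_t=ct^{-a}$ with $a\in[0,1]$, where $c>0$ may depend on $T$. In particular,
\begin{equation}\label{eq:reg}
\alpha_t\le\alpha_s\le (t/s)\,\alpha_t\qquad(s\le t).
\end{equation}

\subsection{Worst-Case Errors}
With suprema over admissible problems and distributions, define
\begin{align*}
\OPT(T,n)&=\sup\E[R_S(\aw_T)-\min\nolimits_\Omega R_S]&&\text{(selection rule)},\\
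\EXC(n)&=\sup\E[R(\aw_n)-\min\nolimits_\Omega R]&&\text{(one pass)},\\
\GEN(n)&=\sup\E[R(\aw_n)-R_S(\aw_n)]&&\text{(one pass)}.
\end{align*}
The first two are at most $LD$. We assume $T\ge8$ throughout, and $n\ge64$ in $\OPT$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, unless a subscript shows a dependence.

The uniform stability $\epsilon_{\rm stab}$ of an algorithm $A$ is the supremum of $\E_A[\ell(A(S),z,z')-\ell(A(S'),z,z')]$ over $z,z'$ and over samples $S,S'$ that differ in one example. The expected generalization error is at most $2\epsilon_{\rm stab}$ \cite[Section 2.2]{Shen}.

\subsection{Reduction to an Independent Stream}\label{sec:red}
In both settings $Z_1,\dots,Z_T$ are i.i.d.\ from some distribution $P$. For one pass, $P=\D$. For the selection rule we condition on $S$, and $P$ is uniform on $S$. We extend the i.i.d.\ stream and the recursion \eqref{eq:sgd} to all $t$. Put
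\[
f(\bw,z)=\E_{Z\sim P}\ell(\bw,Z,z),\qquad F(\bw)=\E_{Z\sim P}f(\bw,Z),\qquad
H_{s,t}(\bw)=\sum_{j=s+1}^tf(\bw,Z_j),
\]
and let $\nabla f$ and $\nabla F$ be the corresponding averages of $\nabla\ell$. Let $\bw^*$ minimize $F$ on $\Omega$. In all upper bounds we subtract $\ell(\bw^*,z,z')$ from the loss, so that
\[
f(\bw^*,\cdot)=0\qquad\text{and}\qquad F\ge F(\bw^*)=0\ \text{ on }\Omega .
\]
For one pass, $F(\aw_T)$ is the excess risk. For the selection rule, the function $F-R_S=\frac1n(\frac1n\sum_i\ell(\cdot,z_i,z_i)-R_S)$ is $2L/n$-Lipschitz on $\Omega$. Hence
\begin{equation}\label{eq:diag}
R_S(\aw_T)-\min\nolimits_\Omega R_S\le F(\aw_T)+2L\operatorname{diam}(\Omega)/n .
\end{equation}
It therefore suffices to bound $\E F(\aw_T)$. Let $\F_t$ be the $\sigma$-field of the first $t$ draws. Then $\bw_t$ is $\F_t$-measurable, and $\E[\bg_t\mid\F_t]$ is a subgradient of $H_{0,t}/t$ at $\bw_t$. So every $\F_t$-measurable $\bu\in\Omega$ satisfies
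\begin{equation}\label{eq:basic}
\E\ip{\bg_t}{\bw_t-\bu}\ge\frac1t\E[H_{0,t}(\bw_t)-H_{0,t}(\bu)]+\frac\gamma2\E\|\bw_t-\bu\|^2 .
\end{equation}

\section{Stability Analysis}\label{sec:stab}

\subsection{Warm-up: Two Standard Estimates}
We call the case $\gamma>0$, $\alpha_t=2/(\gamma t)$ the \emph{staircase case}. Set $b_t=2L^2/\gamma$ in the staircase case and $b_t=LD\sqrt t$ otherwise. Define
\[
\rho_t=\frac1t\E H_{0,t}(\bw_t),\qquad r_t=2\Big(\rho_t+\frac{b_t}t\Big)+12\alpha_tL^2 .
\]

\begin{lemma}\label{lem:warm}
\begin{enumerate}[label=(\alph*)]
\item $\E\min_\Omega H_{0,t}\ge-b_t$. In particular, $\rho_t+b_t/t\ge0$.
\item $\sum_{t\le T}r_t\le 3D^2/\alpha_T+15L^2\sum_{t\le T}\alpha_t$. In the staircase case the first term can be omitted.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Run online gradient descent on $f(\cdot,Z_1),\dots,f(\cdot,Z_t)$ with step size $D/(L\sqrt t)$. Its regret is at most $LD\sqrt t$ \cite{Zink}. Its $j$-th point is independent of $Z_j$, so its expected loss is nonnegative. This gives the bound $-LD\sqrt t$.

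For $\gamma>0$ we argue as in \cite{SSSS}. Let $\bu$ minimize $H_{0,t}$ on $\Omega$, and let $\bu'$ be the minimizer after $Z_j$ is resampled. Strong convexity gives $\gamma t\|\bu-\bu'\|^2\le2L\|\bu-\bu'\|$. Hence $\E f(\bu,Z_j)\ge\E F(\bu')-2L^2/(\gamma t)\ge-2L^2/(\gamma t)$, and we sum over $j$.

(b) Let $d_t=\E\|\bw_t-\bw^*\|^2$. By \eqref{eq:sgd} and \eqref{eq:basic},
\[
\rho_t\le\frac{d_t-d_{t+1}}{2\alpha_t}-\frac\gamma2d_t+\frac{\alpha_tL^2}2 .
\]
The terms containing $d_t$ sum to at most $D^2/(2\alpha_T)$, and to at most $0$ in the staircase case. In that case $2b_t/t=2L^2\alpha_t$. Otherwise $\sum_{t\le T}2b_t/t\le4LD\sqrt T\le2D^2/\alpha_T+2L^2T\alpha_T$.
\end{proof}

\subsection{Uniform Stability for All Step Sizes}
The next lemma combines the arguments of \cite{Hardt,Bassily}. For two streams $(Z_t)$ and $(Z_t')$, let $\pi_k$ be the fraction of $j\le k$ with $(Z_{k+1},Z_j)\ne(Z'_{k+1},Z'_j)$.

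\begin{lemma}\label{lem:path}
If $\pi_k=0$ for all $k<s$, then for $t\ge s$,
\[
\|\bw_t-\bw_t'\|\le2L\sum_{k=s}^{t-1}\alpha_k\pi_k+2L\Big(\sum_{k=s}^{t-1}\alpha_k(\alpha_k-2/\beta)_+\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\delta_k=\|\bw_k-\bw'_k\|$, so that $\delta_s=0$. Let $\mathbf e$ be the difference between the $k$-th averaged gradients of the first stream at $\bw_k$ and at $\bw_k'$. Then $\|\mathbf e\|\le2L$, and co-coercivity gives $\ip{\mathbf e}{\bw_k-\bw_k'}\ge\|\mathbf e\|^2/\beta$. Therefore
\[
\delta_{k+1}\le\big(\delta_k^2+4L^2\alpha_k(\alpha_k-2/\beta)_+\big)^{1/2}+2L\alpha_k\pi_k .
\]
The claim follows by induction from $\sqrt{(A+B)^2+C^2}\le A+\sqrt{B^2+C^2}$ for $A\ge0$.
\end{proof}

For samples that differ in one example, $\E\pi_k\le2/n$ under either rule. So both the last and the averaged iterate satisfy
\begin{equation}\label{eq:unif}
\epsilon_{\rm stab}\le\frac{4L^2}n\sum_{t<T}\alpha_t+2L^2\Big(\sum_{t<T}\alpha_t(\alpha_t-2/\beta)_+\Big)^{1/2}.
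\end{equation}
For $\alpha_t\le2/\beta$ this is the last-iterate bound of \cite{Shen}, and for $\beta=\infty$ it is of the type proved in \cite{YangA}. When the recent steps are small, it also controls the bias of the gradients.

\begin{lemma}\label{lem:small}
If $t=1$, or if $t\ge2$ and $\alpha_{\lfloor t/2\rfloor}\le2/\beta$, then $\E F(\bw_t)\le r_t$.
\end{lemma}
\begin{proof}
For $t=1$ we have $\rho_1=F(\bw_1)\ge0$. Let $t\ge2$, $s=\lfloor t/2\rfloor$ and $s<j\le t$, and resample $Z_j$. Then $\pi_k=0$ for $k<j-1$, and $\pi_k\le1/k$ for $k\ge j$. By Lemma \ref{lem:path} and \eqref{eq:reg}, $\bw_t$ moves by at most
$2L\alpha_s(1+(t-j)/j)\le4L\alpha_s\le12L\alpha_t$.
Hence $\E f(\bw_t,Z_j)\ge\E F(\bw_t)-12\alpha_tL^2$. Applying Lemma \ref{lem:warm}(a) to the first $s$ examples, we get
\[
t\rho_t\ge-b_t+(t-s)\big(\E F(\bw_t)-12\alpha_tL^2\big).
\]
The claim follows because $t-s\ge t/2$ and $t\rho_t+b_t\ge0$.
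\end{proof}

\subsection{Conditional Stability}
For larger steps Lemma \ref{lem:path} loses too much. For $1\le s\le t$ define
\[
\bw_{t|s}=\E[\bw_t\mid\F_s],\qquad V_{s,t}=\E\|\bw_t-\bw_{t|s}\|^2,\qquad
\Delta_{s,t}=\frac1t\E[H_{0,t}(\bw_t)-H_{0,t}(\bw_{t|s})].
\]
The conditional stability $V_{s,t}$ is half the mean squared change in $\bw_t$ when all examples after time $s$ are resampled.

\begin{lemma}\label{lem:cond}
For any step sizes satisfying \eqref{eq:reg} and any $1\le s\le p\le q\le t$:
\begin{enumerate}[label=(\alph*)]
\item $\E H_{0,s}(\bw_t)\ge\E H_{0,s}(\bw_{t|s})$ and
$\E H_{p,q}(\bw_t)\ge(q-p)\E F(\bw_{t|s})-L\sqrt{(q-p)V_{s,t}}$;
\item $V_{s,t+1}\le V_{s,t}-2\alpha_t\Delta_{s,t}+\alpha_t^2L^2$;
\item $V_{s,t}\le9\alpha_s^2L^2(t-s)$ and $\Delta_{s,t}\ge-3\alpha_sL^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\bu=\bw_{t|s}$, which lies in $\Omega$.

(a) The first claim is the conditional Jensen inequality. For the second, convexity gives
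\[
H_{p,q}(\bw_t)\ge H_{p,q}(\bu)+(q-p)\ip{\nabla F(\bu)}{\bw_t-\bu}
+\Big\langle\sum_{j=p+1}^q\big(\nabla f(\bu,Z_j)-\nabla F(\bu)\big),\bw_t-\bu\Big\rangle .
\]
The first term on the right has mean $(q-p)\E F(\bu)$, and the second has mean zero. Given $\F_s$, the vectors in the sum are independent and centered, with second moments at most $L^2$. The Cauchy--Schwarz inequality bounds the last term.

(b) A $1$-Lipschitz map such as $\Pi_\Omega$ does not increase conditional variance. Hence
\[
V_{s,t+1}\le\E\big\|\bw_t-\bu-\alpha_t(\bg_t-\E[\bg_t\mid\F_s])\big\|^2
\le V_{s,t}-2\alpha_t\E\ip{\bg_t}{\bw_t-\bu}+\alpha_t^2L^2 ,
\]
and we apply \eqref{eq:basic}.

(c) We use induction on $t$, starting from $V_{s,s}=0$. If the bound on $V_{s,t}$ holds, then (a) with $p=s$ and $q=t$ gives $\Delta_{s,t}\ge-\frac Lt\sqrt{(t-s)V_{s,t}}\ge-3\alpha_sL^2$. Then (b) gives $V_{s,t+1}\le V_{s,t}+7\alpha_s^2L^2$.
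\end{proof}

We now compare $\bw_t$ with its prediction made $\tau$ steps earlier. The risk bound for the predictions improves as $\tau$ grows. The prediction errors grow with $\tau$, but they partly cancel in the average.

\begin{theorem}\label{thm:block}
Let $1\le\tau\le s$ be integers, $I_s=\{t\le T:2s\le t<4s\}$ and $\bu_t=\bw_{t|t-\tau}$. Put $X_s=\sum_{t\in I_s}(\bw_t-\bu_t)$. Then
\[
\sum_{t\in I_s}\E F(\bu_t)\le\sum_{t\in I_s}r_t+\frac{168\,\alpha_sL^2s^2}\tau,
\qquad
\big(\E\|X_s\|^2\big)^{1/2}\le6\alpha_sL\tau\sqrt s .
\]
\end{theorem}
\begin{proof}
Let $t\in I_s$. Lemma \ref{lem:warm}(a) and Lemma \ref{lem:cond}(a),(c) give
$t\rho_t\ge-b_t+(t-s)(\E F(\bw_{t|s})-3\alpha_sL^2)$.
Since $t-s\ge t/2$ and $\alpha_s\le4\alpha_t$,
\begin{equation}\label{eq:b1}
\E F(\bw_{t|s})\le r_t .
\end{equation}
Next split $H_{0,t}=H_{0,s}+H_{s,t-\tau}+H_{t-\tau,t}$. Apply Lemma \ref{lem:cond}(a),(c) with conditioning time $s$ to the first two parts, and with conditioning time $t-\tau\ge s$ to the third. Since $\E H_{s,t}(\bw_{t|s})=(t-s)\E F(\bw_{t|s})$, we get
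\[
t\Delta_{s,t}\ge\tau\big(\E F(\bu_t)-\E F(\bw_{t|s})\big)-3\alpha_sL^2(t-s+\tau).
\]
Put $\tilde\Delta_t=\Delta_{s,t}+3\alpha_sL^2$, which is nonnegative for all $t\ge s$. As $t-s+\tau\le t<4s$,
\begin{equation}\label{eq:b2}
\E F(\bu_t)-\E F(\bw_{t|s})\le(4s/\tau)\tilde\Delta_t .
\end{equation}
Sum Lemma \ref{lem:cond}(b) over $s\le t<4s$ and use $V_{s,s}=0\le V_{s,4s}$. This gives
\[
\frac{\alpha_s}4\sum_{t=s}^{4s-1}\tilde\Delta_t\le\sum_{t=s}^{4s-1}\alpha_t\tilde\Delta_t\le3s\Big(\frac12+3\Big)\alpha_s^2L^2 .
\]
So $\sum_{t\in I_s}\tilde\Delta_t\le42s\alpha_sL^2$. With \eqref{eq:b1} and \eqref{eq:b2} this proves the first claim.

The vector $\bw_t-\bu_t$ is $\F_t$-measurable and has mean zero given $\F_{t-\tau}$. Hence two terms of $X_s$ are uncorrelated when their indices differ by at least $\tau$. At most $4s\tau$ ordered pairs of indices remain. By Lemma \ref{lem:cond}(c), each contributes at most $9\alpha_s^2L^2\tau$ to $\E\|X_s\|^2$.
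\end{proof}

\section{Sharp Bounds for the Optimization Error}\label{sec:opt}

\subsection{General Upper and Lower Bounds}
The sets $I_s$, with $s$ a power of two and $2s\le T$, partition $\{2,\dots,T\}$. Let $U$ be the set of those $s$ for which $\alpha_s>2/\beta$.

\begin{proposition}\label{prop:up}
$\displaystyle T\,\E F(\aw_T)\le\sum_{t\le T}r_t+180L^2\sum_{s\in U}\alpha_ss^{5/4}$.
\end{proposition}
\begin{proof}
Choose integers $1\le\tau_s\le s$. Let $\bu_t=\bw_{t|t-\tau_s}$ if $t\in I_s$ with $s\in U$, and let $\bu_t=\bw_t$ for all other $t$. Lemma \ref{lem:small} applies to these other $t$. With Theorem \ref{thm:block} and convexity, the average $\au=\frac1T\sum_{t\le T}\bu_t$ satisfies
\begin{equation}\label{eq:two}
T\,\E F(\au)\le\sum_{t\le T}r_t+168L^2\sum_{s\in U}\frac{\alpha_ss^2}{\tau_s},\qquad
T\big(\E\|\aw_T-\au\|^2\big)^{1/2}\le6L\sum_{s\in U}\alpha_s\tau_s\sqrt s .
\end{equation}
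Now use $F(\aw_T)\le F(\au)+L\|\aw_T-\au\|$ and take $\tau_s=\lceil s^{3/4}\rceil$.
\end{proof}

We need two lower bounds. The first collects one-dimensional examples and is proved in Appendix \ref{app:A}.

\begin{proposition}\label{prop:easy}
Suppose $\gamma D\le L/4$, and let $\mathcal E$ be $\OPT(T,n)$ or $\EXC(T)$.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal E\gtrsim\frac LT\sum_{t<T}\min\{D,\alpha_tL\}$.
\item If $\gamma=0$ or the step size is constant, then $\mathcal E\gtrsim\min\{LD,\,D^2/\sum_{t\le T}\alpha_t\}$.
\item If $\gamma=0$ and the step size is constant, then $\OPT(T,n)\gtrsim LD/n$.
\end{enumerate}
\end{proposition}

The second is the main construction and is proved in Appendix \ref{app:B}.

\begin{proposition}\label{prop:hard}
Let $\mu\in(0,1]$, and let $N\le T$ and $\tau$ be positive integers with $N^{3/4}\le\tau\le N/16$. Suppose that $\beta\ge\gamma+(2+2\mu^2)/\alpha_N$ and that one of the following holds:
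\begin{enumerate}[label=(H\arabic*)]
\item $\gamma=0$ and $\alpha_N^2L^2\tau\le2D^2$;
\item we are in the staircase case and $D\ge L/(4\gamma)$.
\end{enumerate}
Put $\Psi=\mu^4\alpha_NL^2\min\big\{\frac{N^2}{\tau T},\frac{N\tau^2}{T^2}\big\}$. Then, for an absolute constant $c_0>0$:
\begin{enumerate}[label=(\alph*)]
\item $\EXC(T)\ge c_0\Psi$, and $\OPT(T,n)\ge c_0\Psi$ for all $n\ge T^2$;
\item under (H1) with a constant step size, $\OPT(T,n)\ge c_0\Psi$ whenever $8N\le\min\{n,T\}$;
\item under (H1) with $N=T$, $\GEN(T)\ge c_0\Psi-\alpha_TL^2/T$.
\end{enumerate}
\end{proposition}

The choice $\tau=\lceil N^{3/4}\rceil$ is allowed once $N\ge2^{20}$. With this choice and $\gamma=0$, condition (H1) follows from $\alpha_NLN^{3/8}\le D$.

\subsection{Convex case}
We begin with constant step sizes, where we also obtain the dependence on the sample size.

\begin{theorem}\label{thm:const}
Let $\gamma=0$, $\alpha_t\equiv\alpha$, $m=\min\{n,T\}$ and $\varepsilon\in(0,1]$.
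\begin{enumerate}[label=(\alph*)]
\item If $\alpha\le2/\beta$, then
$\displaystyle\OPT(T,n)\asymp\min\Big\{LD,\ \frac{D^2}{\alpha T}+\frac{LD}n+\alpha L^2\Big\}$.
\item If $(2+\varepsilon)/\beta\le\alpha\le D/(Lm^{3/8})$, then
\[
\OPT(T,n)\asymp_\varepsilon\min\Big\{LD,\ \frac{D^2}{\alpha T}+\frac{LD}n+\alpha L^2+\frac{\alpha L^2m^{5/4}}T\Big\}.
\]
The upper bound holds for all $\alpha$ and $\beta$, with an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
1) \emph{Lower bounds.} Proposition \ref{prop:easy} gives the first three terms. For the fourth, put $N=\lfloor m/8\rfloor$. If $N<2^{20}$ or $N^{5/4}\le T$, the fourth term is $O(\alpha L^2)$ and there is nothing more to prove. Otherwise apply Proposition \ref{prop:hard}(b) with $\mu^2=\varepsilon/2$ and $\tau=\lceil N^{3/4}\rceil$. Then $\Psi\gtrsim\varepsilon^2\alpha L^2N^{5/4}/T$.

2) \emph{Upper bound in (a).} Here $U$ is empty. Combine Proposition \ref{prop:up}, Lemma \ref{lem:warm}(b) and \eqref{eq:diag}.

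3) \emph{Upper bound in (b).} We show that blocks with $s$ much larger than $n$ contribute little. By optimality of $\bw^*$, there are subgradients $\bp_i$ of $f(\cdot,z_i)$ at $\bw^*$ whose mean $\bar\bp$ satisfies $\ip{\bar\bp}{\bw-\bw^*}\ge0$ on $\Omega$. The functions
\[
B_i(\bw)=f(\bw,z_i)-\ip{\bp_i-\bar\bp}{\bw-\bw^*}
\]
are convex, nonnegative and $3L$-Lipschitz on $\Omega$, and their mean is $F$. Moreover,
\begin{equation}\label{eq:B}
\E\,\frac1t\sum_{j\le t}B_{\xi_j}(\bw_t)\le\rho_t+D\,\E\Big\|\frac1t\sum_{j\le t}(\bp_{\xi_j}-\bar\bp)\Big\|\le\rho_t+\frac{LD}{\sqrt t}\le\frac{r_t}2 .
\end{equation}
Fix a block $I_s$, and let $\bu_t$ be as in Theorem \ref{thm:block}. Call an index \emph{rare} if it occurs fewer than $s/n$ times among $\xi_1,\dots,\xi_{2s}$. Let $\nu$ be the fraction of rare indices. The Chernoff bound gives $\E\nu^2\le\E\nu\le e^{-s/(4n)}$.

Let $\hat\bw$ and $\hat\bu$ be the averages of $\bw_t$ and $\bu_t$ over $I_s$. For $t\in I_s$, an index that is not rare has frequency at least $1/(4n)$ among $\xi_1,\dots,\xi_t$. By convexity and \eqref{eq:B},
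\[
|I_s|\,\E\,\frac1n\sum_{i\text{ not rare}}B_i(\hat\bw)\le2\sum_{t\in I_s}r_t .
\]
For the rare indices we have $\frac1n\sum_{i\text{ rare}}B_i(\hat\bw)\le F(\hat\bu)+3L\nu\|\hat\bw-\hat\bu\|$. Theorem \ref{thm:block} and the Cauchy--Schwarz inequality now give
\[
|I_s|\,\E F(\hat\bw)\le3\sum_{t\in I_s}r_t+\alpha L^2\Big(\frac{168s^2}\tau+18e^{-s/(8n)}\tau\sqrt s\Big).
\]
Take $\tau=\min\{s,\lceil s^{3/4}e^{s/(16n)}\rceil\}$. The bracket is then at most $168s+204s^{5/4}e^{-s/(16n)}$. Its sum over powers of two $s\le T$ is $O(T+m^{5/4})$. We finish by convexity of $F$, the bound $F(\bw_1)\le r_1$, Lemma \ref{lem:warm}(b) and \eqref{eq:diag}.
\end{proof}

The next theorem covers decaying step sizes and the excess risk of one pass.

\begin{theorem}\label{thm:decay}
Let $\gamma=0$, $\alpha_t=ct^{-a}$ with $a\in[0,1)$, and $\varepsilon\in(0,1]$. Let $\mathcal E$ be $\EXC(T)$, or $\OPT(T,n)$ with $n\ge T^2$.
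\begin{enumerate}[label=(\alph*)]
\item If $\alpha_1\le2/\beta$, then
$\displaystyle\mathcal E\asymp_a\min\Big\{LD,\ \frac{D^2}{\alpha_TT}+\alpha_TL^2\Big\}$.
\item If $(2+\varepsilon)/\beta\le\alpha_T\le D/(LT^{3/8})$, then
$\displaystyle\mathcal E\asymp_{a,\varepsilon}\min\Big\{LD,\ \frac{D^2}{\alpha_TT}+\alpha_TL^2T^{1/4}\Big\}$.
The upper bound holds for all $c$ and $\beta$.
\item If $\beta=\infty$, then $\inf_{c>0}\mathcal E\asymp_aLD\,T^{-3/8}$. This order is attained at $\alpha_T=D/(LT^{5/8})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\sum_{t\le T}\alpha_t\le T\alpha_T/(1-a)$. By \eqref{eq:reg}, $\sum_{s\in U}\alpha_ss^{5/4}\le T\alpha_T\sum_{s\in U}s^{1/4}\lesssim\alpha_TT^{5/4}$. The upper bounds follow from Proposition \ref{prop:up} and Lemma \ref{lem:warm}(b). The extra term in \eqref{eq:diag} is absorbed, since $LD/\sqrt T\le D^2/(\alpha_TT)+\alpha_TL^2$.

Proposition \ref{prop:easy} gives the lower bound in (a), and the one in (b) for $T<2^{20}$. For larger $T$ we also apply Proposition \ref{prop:hard}(a) with $N=T$, $\tau=\lceil T^{3/4}\rceil$ and $\mu^2=\varepsilon/2$. This gives $\Psi\gtrsim\varepsilon^2\alpha_TL^2T^{1/4}$.

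For (c), minimize the expression in (b) over $\alpha_T\le D/(LT^{3/8})$. For larger $\alpha_T$, Proposition \ref{prop:easy}(a) already gives $\mathcal E\gtrsim LDT^{-3/8}$.
\end{proof}

For fixed $c\le2/\beta$, part (a) replaces the lower bound $T^{a-1}$ of \cite{Shen} by the exact order $T^{a-1}+T^{-a}$.

\subsection{Strongly convex case}

\begin{theorem}\label{thm:sc}
Let $\gamma>0$ and $\kappa=\beta/\gamma\in[1,\infty]$. Let $\mathcal E$ be $\EXC(T)$, or $\OPT(T,n)$ with $n\ge T^2$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha_t\equiv\alpha\le2/\beta$ and $D\le L/(4\gamma)$, then
$\displaystyle\mathcal E\asymp\min\Big\{LD,\ \frac{D^2}{\alpha T}+\alpha L^2\Big\}$.
\item If $\alpha_t=2/(\gamma t)$ and $D\ge L/(4\gamma)$, then
\[
\mathcal E\asymp\frac{L^2}{\gamma T}(\ln T+\Lambda),\qquad
\Lambda=\min\big\{T^{1/4},\ \kappa^{1/4},\ (\kappa^2/T)^{1/3}\big\}.
\]
\end{enumerate}
\end{theorem}
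\begin{proof}
Part (a) follows from Propositions \ref{prop:up} and \ref{prop:easy}, exactly as Theorem \ref{thm:decay}(a) does. We prove (b).

1) \emph{Upper bound.} Strong convexity forces $\operatorname{diam}(\Omega)\le2L/\gamma$, so the extra term in \eqref{eq:diag} is negligible. Lemma \ref{lem:warm}(b) gives $\sum_tr_t\lesssim(L^2/\gamma)\ln T$. Every $s\in U$ satisfies $s\le\min\{T,\kappa\}$. So Proposition \ref{prop:up} gives the upper bound with $\min\{T,\kappa\}^{1/4}$ in place of $\Lambda$.

It remains to prove it with $K=(\kappa^2/T)^{1/3}$ in place of $\Lambda$, when $K\le\kappa^{1/4}<\infty$. Let $\au$ be as in \eqref{eq:two} and put $Y=\aw_T-\au$, so that $\E Y=0$. By smoothness, convexity and optimality of $\bw^*$,
\[
\|\nabla F(\au)-\nabla F(\bw^*)\|^2\le2\beta\big(F(\au)-\ip{\nabla F(\bw^*)}{\au-\bw^*}\big)\le2\beta F(\au).
\]
By smoothness and Young's inequality it follows that
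\[
\E F(\aw_T)\le\E F(\au)+\E\ip{\nabla F(\au)-\nabla F(\bw^*)}Y+\frac\beta2\E\|Y\|^2\le2\,\E F(\au)+\beta\,\E\|Y\|^2 .
\]
With \eqref{eq:two} this yields
\[
\E F(\aw_T)\lesssim\frac{L^2}{\gamma T}\bigg[\ln T+\sum_{s\in U}\frac s{\tau_s}+\frac\kappa T\Big(\sum_{s\in U}\frac{\tau_s}{\sqrt s}\Big)^2\bigg].
\]
Take $\tau_s=\min\{s,\lceil s^{3/4}\kappa^{1/4}/K\rceil\}$. The first sum is $O(\ln T+K)$ and the second is $O(\sqrt\kappa/K)$. So the last term in the bracket is $O(\kappa^2/(TK^2))=O(K)$.

2) \emph{Lower bound.} Proposition \ref{prop:easy}(a), applied with diameter $L/(4\gamma)$, gives $\mathcal E\gtrsim L^2\ln T/(\gamma T)$. We may therefore assume $\Lambda\ge192$. Put
\[
N=\lfloor\min\{T,\kappa/3\}\rfloor,\qquad K_0=\min\{N^{1/4},(N^2/T)^{1/3}\},\qquad\tau=\lceil N/K_0\rceil,\qquad\mu=1 .
\]
Either $N=T$ or $N\ge\kappa/6$, so $K_0\ge\Lambda/6\ge32$. Hence $N^{3/4}\le\tau\le N/16$. Also $\gamma+4/\alpha_N=(2N+1)\gamma\le\beta$. Proposition \ref{prop:hard}(a) gives
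\[
\mathcal E\gtrsim\frac{L^2}{\gamma T}\min\Big\{\frac N\tau,\frac{\tau^2}T\Big\}\ge\frac{L^2}{\gamma T}\cdot\frac{K_0}2 .\qedhere
\]
\end{proof}

The three values of $\Lambda$ occur for $T\le\kappa$, for $\kappa\le T\le\kappa^{5/4}$ and for $T\ge\kappa^{5/4}$, respectively. Fewer than $\kappa$ steps exceed $2/\beta$, yet their effect dominates the error until $T$ is about $\kappa^2/\ln^3\kappa$. The lower bound in (a) and the lower bound $L^2\ln T/(\gamma T)$ in (b) hold for every $n\ge64$.

\subsection{Generalization beyond Uniform Stability}
For one pass with large steps, \eqref{eq:unif} bounds the generalization error by a quantity of order $\alpha L^2\sqrt n$. The true order is smaller.

\begin{theorem}\label{thm:gen}
Let $\gamma=0$, $\varepsilon\in(0,1]$ and $\alpha_t\equiv\alpha\ge(2+\varepsilon)/\beta$. If $n^{-5/8}\le\alpha L/D\le n^{-3/8}$ and $n$ exceeds a constant depending only on $\varepsilon$, then
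\[
\GEN(n)\asymp_\varepsilon\alpha L^2n^{1/4}.
\]
\end{theorem}
\begin{proof}
Let $k=\lfloor n/2\rfloor$. The function $R_S$ is the average, over all orderings of $S$, of the mean loss on $k$ disjoint consecutive pairs. These pairs are i.i.d., so the proof of Lemma \ref{lem:warm}(a) gives $\E\min_\Omega R_S\ge\min_\Omega R-LD/\sqrt k$. Thus $\GEN(n)\le\EXC(n)+LD/\sqrt k$. By Theorem \ref{thm:decay}(b) and $\alpha L/D\ge n^{-5/8}$, this is $O(\alpha L^2n^{1/4})$. The lower bound is Proposition \ref{prop:hard}(c) with $\tau=\lceil n^{3/4}\rceil$ and $\mu^2=\varepsilon/2$.
\end{proof}

\section{Examples}\label{sec:ex}
The two losses below are not functions of a single linear form in $\bw$, so the contraction argument of \cite{Kar} does not apply to them. Examples have the form $z=(x,y)$, and all feature vectors have norm at most $B$.

\subsection{Robust AUC Maximization}
Suppose that each input is known only up to a compact set $C(x)$ of feature vectors, and let
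\[
\ell(\bw,z,z')=\mathbb I_{\{y=1,\,y'=-1\}}\max_{u\in C(x),\,u'\in C(x')}\big(1-\ip{\bw}{u-u'}\big)_+ .
\]
This loss is convex, with $L=2B$ and $\beta=\infty$. By Theorem \ref{thm:decay}, one pass with $\alpha_t=D/(Lt^{5/8})$ has excess risk $O(BDn^{-3/8})$ in any dimension and for any sets $C(x)$. Under the selection rule with $T=n^2$ and $\alpha=D/(Ln^{3/2})$, Theorem \ref{thm:const} and \eqref{eq:unif} give excess risk $O(BD/\sqrt n)$.

\subsection{Metric Learning with Augmented Inputs}
Let $\nu_x$ be a distribution of augmented versions of $x$, and let $\iota=1$ if $y=y'$ and $\iota=-1$ otherwise. For a matrix $W$ put
\[
\ell(W,z,z')=\ln\Big(1+\E_{u\sim\nu_x,\,u'\sim\nu_{x'}}\exp\big(\iota\,(u-u')^\top W(u-u')\big)\Big).
\]
The gradient and the Hessian of this loss are the mean and the covariance of a random matrix of Frobenius norm at most $4B^2$. So it is convex, with $L=4B^2$ and $\beta=16B^4$. For $T\ge4B^4D^2$, the step size $D/(L\sqrt T)$ is at most $2/\beta$. Theorem \ref{thm:const}(a) then gives optimization error $O(B^2D(T^{-1/2}+n^{-1}))$.

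\section{Conclusion}\label{sec:con}
We have determined the worst-case optimization error of averaged SGD for pairwise learning with convex and strongly convex losses. This answers the question of \cite{Shen} on the offset and identifies $2/\beta$ as a sharp threshold for the rate of convergence.

Several questions remain. Our bounds hold in expectation and concern the averaged iterate. For convex losses with $\alpha>2/\beta$, we do not know the exact order when $\alpha>D/(L\min\{n,T\}^{3/8})$. The full dependence on $n$ is settled only for convex losses and constant step sizes. Finally, the dimension of our hard instance is at least exponential in $N$, and we do not know how far it can be reduced.

\appendix
\section{Proof of Proposition \ref{prop:easy}}\label{app:A}
All examples have $\Omega=[0,D]$ and symmetric losses. Adding a constant makes them nonnegative on $\Omega$.

(a) We adapt the boundary example of Rakhlin, Shamir and Sridharan \cite{RSS}. Let $z$ be Bernoulli with mean $1/8$, and let
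\[
\ell(w,z,z')=\tfrac\gamma2w^2+\tfrac L2w\,(1-2\max\{z,z'\}).
\]
If $Z_{t+1}=1$, then $g_t\le-L/4$, so $w_{t+1}\ge\min\{D,\alpha_tL/4\}$. Let $q=P(Z=1)$. For one pass, $q=1/8$. For the selection rule, Chebyshev's inequality gives $q\in[\frac1{16},\frac3{16}]$ with probability at least $1-28/n\ge1/2$ over $S$. For such $q$, the relevant risk ($R$ or $R_S$) vanishes at $0$ and is at least $Lw/8$ on $\Omega$. Also $\E\bar w_T\ge\frac1{16T}\sum_{t<T}\min\{D,\alpha_tL/4\}$. This proves (a).

(b) If $\gamma=0$, take $\ell=\lambda(D-w)$ with $\lambda=\min\{L,D/(2\sum_{t\le T}\alpha_t)\}$. Then $w_t\le D/2$ for all $t\le T$, and the error is at least $\lambda D/2$. If $\alpha_t\equiv\alpha$, take $\ell=\frac\gamma2(D-w)^2+\frac L2(D-w)$. Then $w_t\le(t-1)\alpha L$, so at least $\min\{T,D/(2\alpha L)\}$ of the iterates are at most $D/2$. The error is at least $\frac{LD}4\min\{1,D/(2\alpha LT)\}$.

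(c) Let $\D$ have no atoms, and let $\ell(w,z,z')=Lw(\mathbb I_{\{z=z'\}}-\frac1{2n})$. Almost surely $F(w)=Lw/(2n)$ and $R_S(w)-\min_\Omega R_S=LD/(2n)-F(w)$. Put $Q=D^2/(\alpha T)+\alpha L^2$. The loss is linear, so Proposition \ref{prop:up} applies with $U$ empty and gives $\E F(\bar w_T)\le15Q$. If $Q\le LD/(60n)$, the error is at least $LD/(4n)$. Otherwise (a) and (b) give $\OPT\gtrsim\min\{LD,Q\}\gtrsim LD/n$. \qed

\section{Proof of Proposition \ref{prop:hard}}\label{app:B}
The iterate will carry a marker down a tree that records the examples seen so far. At each node in the second half of its path, the marker leaves a deposit. The deposit is penalized only by pairs in which neither example had been seen when it was made. Most pairs are of this kind, but at first they have little weight in \eqref{eq:sgd}. The deposit therefore survives for about $\tau$ steps.

\paragraph{Step 1: the loss.}
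Write $\alpha=\alpha_N$ and put
\[
\sigma=\frac{\alpha L}{10},\qquad
\lambda=\frac{\mu\sigma N}{16\alpha\tau^2}=\frac{\mu LN}{160\tau^2},\qquad
h=\frac{\mu^2}{4\alpha}.
\]
Note that $N\ge2^{16}$ and $\lambda\sqrt N\le L/160$. Define $\phi$ by $\phi(0)=0$ and $\phi'(y)=\min\{\lambda,hy_+\}$. It is convex and nonnegative, and $\phi(y)\ge y\phi'(y)/2$ for $y\ge0$.

Let $\D$ be uniform on $\{1,\dots,M\}$, where $M\ge2n^2$ and $n=T$ in the case of one pass. We build a tree whose root $o$ has depth $1$ and label $A(o)=\emptyset$. A node $v$ of depth $|v|=k\in\{2,\dots,N\}$ is a chain $A_2\subset\dots\subset A_k$ of subsets of $\{1,\dots,M\}$ with $|A_i|=i$. Its label is $A(v)=A_k$, and its parent $v^-$ is obtained by deleting $A_k$. The vector $\bw$ has two coordinates $x_v,y_v$ for each node. Put $\mu_v=\mu$ if $|v|>N/2$, and $\mu_v=0$ otherwise.

For $z\ne z'$, let $\N(z,z')$ be the set of nodes $v$ with $\{z,z'\}\subseteq A(v)$ and $\{z,z'\}\not\subseteq A(v^-)$. Put $\N(z,z)=\emptyset$. Define
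\begin{equation}\label{eq:psi}
\psi(\bw,z,z')=\sum_{v\in\N(z,z')}\frac{(x_{v^-}-x_v-\mu_vy_v)_+^2}{2\alpha_{|v|-1}}+\sum_{v:\ z,z'\notin A(v)}\phi(y_v).
\end{equation}
This function is symmetric in $z,z'$, convex and nonnegative, and it vanishes at $\bw=0$. If $v\in\N(z,z')$, then $A(v)=A(v^-)\cup\{z,z'\}$ and $v^-\notin\N(z,z')$. So distinct terms of the first sum involve disjoint coordinates. Hence $\psi$ is smooth with constant at most $(2+\mu^2)/\alpha+h\le(2+2\mu^2)/\alpha$.

To make it Lipschitz, set $\tilde\psi(\bw)=\inf_\bu\{\psi(\bu)+\frac L2\|\bw-\bu\|\}$ for each pair $z,z'$. This is the largest $L/2$-Lipschitz minorant of $\psi$, and it is convex and nonnegative. Its conjugate is the restriction of $\psi^*$ to the ball of radius $L/2$. By the duality between smoothness and strong convexity, it has the same smoothness bound as $\psi$. Wherever $\|\nabla\psi\|\le L/2$, it lies between $\psi$ and the tangent plane of $\psi$, so $\nabla\tilde\psi=\nabla\psi$ there.

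The loss is $\ell=\tilde\psi+\frac\gamma2\|\bw\|^2$. The domain is the ball about $0$ of radius $D/2$ under (H1), and of radius $L/(8\gamma)$ under (H2). The initial point has $x_o=\sigma$ and all other coordinates zero. A translation moves it to the origin, and the problem is then admissible. We keep the untranslated coordinates, in which $R$ and $R_S$ attain their minimum $0$ at $\bw=0$.

\paragraph{Step 2: a good event.}
Let $t_k$ be the first time at which the stream contains $k$ distinct examples. Let $v_1=o$, and for $2\le k\le N$ let $v_k$ be the child of $v_{k-1}$ with label $\{Z_1,\dots,Z_{t_k}\}$. Let $G$ be the event that the entries of $S$ are distinct and that, in addition,
\begin{itemize}
\item for (a) and (c): the indices $\xi_1,\dots,\xi_T$ are distinct, so that $t_k=k$;
\item for (b): $t_N\le2N$.
\end{itemize}
The entries of $S$ are distinct with probability at least $1-n^2/(2M)\ge3/4$. In one pass the indices are always distinct. Under the selection rule with $n\ge T^2$ they are distinct with probability at least $1/2$. In (b), the expected number of repeated indices among the first $2N$ draws is at most $2N^2/n\le N/4$. By Markov's inequality there are at most $N$ repeats with probability at least $3/4$.

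In every case $\mathbb P(G)\ge3/8$, and $t_N\le\min\{2N,T\}$ on $G$. We work on $G$ from now on.

\paragraph{Step 3: the trajectory.}
We first run \eqref{eq:sgd} without projection on the loss $\psi+\frac\gamma2\|\bw\|^2$. For $t\le T$, let $k\le N$ be the largest index with $t_k\le t$. We claim that at time $t$:
\begin{enumerate}[label=(\roman*)]
\item only the coordinates of $v_1,\dots,v_k$ can be nonzero;
\item $0\le x_{v_k}\le\sigma$, and $x_{v_k}=\sigma$ if $k<N$;
\item for $i<k$, $x_{v_i}=0$ under (H1) and $-2\sigma/i\le x_{v_i}\le0$ under (H2);
\item $0\le y_{v_i}\le\mu_{v_i}\sigma$ for $i\le k$.
\end{enumerate}
This holds at $t=1$. Assume it at a time $t<T$, and consider a node $v\in\N(Z_{t+1},Z_j)$ with $j\le t$. In (a) and (c) the example $Z_{t+1}$ is new and belongs to $A(v)$, so $x_v=y_v=0$. In (b) all coordinates are nonnegative. In either case the term of $v$ in the first sum of \eqref{eq:psi} has zero gradient unless $x_{v^-}>0$. That requires $v^-=v_k$ and $k<N$.

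Suppose $k<N$. If $Z_{t+1}$ is not new, then the pair is diagonal or lies in $A(v_k)$, and no such node $v$ exists. This happens only in (b), where $\gamma=0$, so the $x$-coordinates do not change. If $Z_{t+1}$ is new, then for every $j\le t$ the only such node is $v_{k+1}$. We have $\alpha_t=\alpha_k$, because either $t=k$ or the step size is constant. So the step gives
\[
x_{v_k}=-\alpha_t\gamma\sigma,\qquad x_{v_{k+1}}=\sigma,\qquad y_{v_{k+1}}=\mu_{v_{k+1}}\sigma .
\]
Every other $x$-coordinate, including $x_{v_N}$ when $k=N$, is multiplied by $1-\alpha_t\gamma$. This factor lies in $[0,1]$ for $t\ge2$, and at $t=1$ these coordinates are zero. This proves (i)--(iii) at time $t+1$.

The coordinates $y_{v_i}$ with $i\le N/2$ stay zero. For $N/2<i\le k$, the coordinate $y=y_{v_i}$ is updated by
\begin{equation}\label{eq:y}
y\ \longleftarrow\ (1-\alpha_t\gamma)y-\alpha_t\,\omega_{i,t}\,\phi'(y),
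\end{equation}
where $\omega_{i,t}$ is the fraction of $j\le t$ with $Z_{t+1},Z_j\notin A(v_i)$. Here $t>N/2$, so $\alpha_t\le2\alpha$, $\alpha_t\gamma\le4/N$ and $\alpha_th\le1/2$. Hence $y$ stays nonnegative and does not increase. This proves (iv).

\paragraph{Step 4: projection and truncation are inactive.}
For every pair used along this trajectory,
$\|\nabla\psi\|\le\sqrt3\,\sigma/\alpha+\lambda\sqrt N\le L/2$.
So $\nabla\tilde\psi=\nabla\psi$ at these points. It remains to check that the trajectory stays in $\Omega$.

Under (H2) we have $\sigma=L/(5\gamma N)$, and (i)--(iv) give $\|\bw_t\|^2\le(8+N)\sigma^2\le(L/(8\gamma))^2$.

Under (H1), put $\theta=\lambda/h$. Let $N/2<i\le l<N$. The step that ends at time $t_{l+1}\le2N$ has step size at least $\alpha$ and weight $\omega_{i,t}\ge(l-i)/(2N)$. Suppose that $i+9\tau\le N$ and that $y_{v_i}>\theta$ at time $t_{i+9\tau}$. Then $\phi'(y_{v_i})=\lambda$ at all times between $t_i$ and $t_{i+9\tau}$. So $y_{v_i}$ has decreased by at least
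\[
\alpha\lambda\,\frac{9\tau(9\tau-1)}{4N}\ge\frac{72}{64}\,\mu\sigma ,
\]
which contradicts (iv). Hence at any time at most $9\tau$ of the $y$-coordinates exceed $\theta$. Each of the others has square at most $\theta\mu\sigma=\sigma^2N/(4\tau^2)$. Since $\tau^3\ge N^2$,
\[
\|\bw_t\|^2\le\sigma^2\Big(1+9\tau+\frac{N^2}{4\tau^2}\Big)\le11\tau\sigma^2\le\frac{D^2}4 .
\]
In both cases the trajectory of Step 3 is therefore that of projected SGD on $\ell$.

\paragraph{Step 5: the risk of the average.}
Let $N/2<i\le3N/4$. Then $t_i+\tau\le t_N\le T$. For $t_i\le t<t_i+\tau$ we have $\omega_{i,t}\le(t-t_i)/t\le2\tau/N$. By \eqref{eq:y}, during these $\tau$ steps $y_{v_i}$ decreases from $\mu\sigma$ by at most
\[
\tau\Big(\frac{4\mu\sigma}N+\frac{4\alpha\tau\lambda}N\Big)\le\frac{\mu\sigma}2 .
\]
So the corresponding coordinate $\bar y_{v_i}$ of $\aw_T$ is at least $\mu\sigma\tau/(2T)$. There are at least $N/8$ such $i$, and therefore
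\[
\Phi:=\sum_{i\le N}\phi(\bar y_{v_i})\ge\frac N{16}\cdot\frac{\mu\alpha L\tau}{20T}\cdot\min\Big\{\frac{\mu LN}{160\tau^2},\frac{\mu^3L\tau}{80T}\Big\}\ge\frac{\Psi}{51200}.
\]
Let $z,z'\notin A(v_N)$. The function $\sum_{i\le N}\phi(y_{v_i})$ is a $\lambda\sqrt N$-Lipschitz minorant of $\psi(\cdot,z,z')$, and hence a minorant of $\tilde\psi(\cdot,z,z')$. So $\ell(\aw_T,z,z')\ge\Phi$. It follows that on $G$,
\[
R(\aw_T)\ge(1-2N/M)\Phi\qquad\text{and}\qquad R_S(\aw_T)\ge(1-2N/n)\Phi .
\]
We always have $M\ge4N$, and we have $n\ge4N$ in both claims about $\OPT$. Both risks are nonnegative with minimum zero. This proves (a) and (b).

For (c) we have $N=T=n$, and we bound $R_S(\aw_T)$ from above using $\ell\le\psi$. A node $v_i$ with $i>n/2$ enters the second sum of \eqref{eq:psi} for at most a quarter of the pairs in $S$. All coordinates of $\aw_T$ are nonnegative, and its nonzero $x$-coordinates are $n$ entries equal to $\sigma/n$. Each node occurs at most once as a parent in the first sum, so that sum is at most $\sigma^2/(2\alpha n)\le\alpha L^2/n$. Thus on $G$,
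\[
R(\aw_T)-R_S(\aw_T)\ge\Big(\frac34-\frac{2n}M\Big)\Phi-\frac{\alpha L^2}n .
\]
Outside $G$ the difference is at least $-LD$, and $\mathbb P(G^c)\le n^2/M$. Letting $M\to\infty$ proves (c). \qed

\end{document}
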